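# Compressive estimation of a long sinusoid: three ±1 projections preserve the Fisher information

Claude

*Autonomous unpublished manuscript*

***Abstract*—It is known that $M=O(\epsilon^{-2}\log(N/\epsilon))$ random constant modulus projections preserve the Fisher information matrix of a length $N$ sinusoid at all frequencies, up to a distortion $\epsilon$ and a Signal-to-Noise Ratio (SNR) penalty $M/N$. We ask how many projections are needed when the weights are designed, and show that for small $\epsilon$ and large $N$ the answer is three. Fix a smooth, nowhere vanishing window. For every $\epsilon>0$ and all sufficiently large $N$, three projections with $\pm1$ weights suffice, whereas two projections have distortion bounded away from zero even with arbitrary phases. If only the Cramér-Rao Lower Bound (CRLB) for the frequency is to be preserved, the answer is two. The constructions rest on a general theorem which jointly prescribes the gains and group delays of several binary sequences, and which builds on OpenAI's recent work on ultraflat polynomials. It gives no explicit threshold for $N$, so we also provide an explicit design. For the rectangular window and powers of two $8\le M\le N$, its distortion is $O(M^{-2})$, independently of $N$.**

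## I. Introduction

Compressive measurements affect the estimation of a continuous parameter in two ways. They may bring the signals for distant parameter values close together, which causes gross errors. They may also distort the tangent planes of the signal manifold, which changes the Fisher Information Matrix (FIM). Ramasamy, Venkateswaran and Madhow [1] identify an isometry that rules out each effect. For a single sinusoid, they obtain both from $O(\log N)$ projections with random weights in $\{\pm1,\pm j\}$.

Consider, for instance, a large array of coarse phase shifters whose weights are fixed in advance, and which must refine a rough estimate of an arbitrary angle of arrival. The second isometry governs this task. A volume argument shows that the first isometry needs the logarithm, but it does not apply to the second, where the logarithm in [1, Theorem 3] comes from a union bound over frequencies. What, then, is the smallest number of phase-only measurements that preserves the FIM at *every* frequency?

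For a fixed smooth, nowhere vanishing window and $N\to\infty$, we find the following.

- Three $\pm1$ measurements preserve the FIM for gain, phase and frequency with vanishing distortion (Theorem 2).
- Two constant modulus measurements cannot do so (Theorem 3).
- Two $\pm1$ measurements preserve the CRLB for the frequency alone. The resulting factor $N/M$ is the best worst-case factor for constant modulus weights (Theorem 4).

For the rectangular window, we also show that seven measurements suffice for large square arrays, and we give an explicit design for lengths that are powers of two (Theorem 5).

**Related Work:** The journal version [2] of [1] retains the logarithmic count. The distribution of the FIM under random compression is studied in [3], and combining networks are optimized numerically in [4]. Rasooli [5] maximizes the worst-case frequency information over *unconstrained* matrices, with noise added before compression. For even $M$ the optimum selects samples at the two ends of the record. He also shows that three generic complex outputs identify the frequency. Sample selection is not available with the phase-only weights considered here.

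Golay pairs [6] and ultraflat polynomials [7], [8] make the received energy exactly or nearly constant in frequency. The FIM also depends on the derivatives of the responses, which have to be coordinated across measurements. Our closest antecedent in technique is OpenAI's construction of ultraflat $\pm1$ polynomials [8], [9]. We quote two lemmas from these preprints, and we follow [8] in tapering chirps, filling the gaps between them, and rounding. What we add is control of several sequences at once: they sweep common frequency arcs in separately chosen time slots, so that their gains and delays obey a joint constraint everywhere. This reduces the design problem to finding random quadrature rules of the kind studied by Haber [10].

## II. Cramér-Rao bounds with constant modulus weights

Throughout, $h$ is a fixed smooth ($C^\infty$), nowhere vanishing function on $[0,1]$ with $\int|h|^2=1$. The rectangular and Hamming windows are examples. We write $d\mu=|h(t)|^2dt$, and denote the mean and variance of $\mu$ by $m$ and $V$. The sinusoid is
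$$\mathbf x(\omega)=(h_ne^{j\omega n})_{0\le n<N},\qquad h_n=h(n/N)/\sqrt N .$$
As in [1], each measurement sees independent noise, so that
$$\mathbf y=g\,\boldsymbol A\mathbf x(\omega)+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}\big(0,(N\sigma^2/M)\mathbb I_M\big),$$
with $g\neq0$ and $\omega$ unknown. Constant modulus weights have magnitude $1/\sqrt M$, so the columns of $\boldsymbol A$ have unit norm. We call $\boldsymbol A$ *binary* if its entries are $\pm1/\sqrt M$.

**Definition 1.** *The matrix $\boldsymbol A$ is a tangent $\epsilon$-isometry if, for every $\omega$ and every $\mathbf v$ in the complex span of $\mathbf x(\omega)$ and $\mathbf x'(\omega)$,*
$$(1-\epsilon)\|\mathbf v\|\le\|\boldsymbol A\mathbf v\|\le(1+\epsilon)\|\mathbf v\| .$$

The FIM $I^A$ is the quadratic form $\frac{2M}{N\sigma^2}\|\boldsymbol A(\mathbf x\,dg+g\mathbf x'd\omega)\|^2$. Up to a phase, every vector in the complex span has the form $\mathbf x\,dg+g\mathbf x'd\omega$. Definition 1 is therefore equivalent to
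$$\tfrac MN(1-\epsilon)^2I^{all}\preceq I^A\preceq\tfrac MN(1+\epsilon)^2I^{all}\quad\text{for all }\omega,$$
where $I^{all}$ is the FIM with all $N$ samples. The CRLB for the frequency is
$$\mathrm{CRLB}^A(\omega)=\frac{N\sigma^2}{2M|g|^2J_A(\omega)},\qquad J_A(\omega)=\min_{c\in\mathbb C}\|\boldsymbol A(\mathbf x'-c\mathbf x)\|^2. \tag{1}$$

**Remark:** A bounded $M$ cannot preserve the distances between well-separated sinusoids. The $N$ vectors $\mathbf x(2\pi k/N)$ have bounded norms and mutual distances at least $\sqrt2\min|h|$. Keeping both properties in $\mathbb C^M$, up to constants, requires $M=\Omega(\log N)$.

**Intuitive interpretation:** Suppose that at frequency $\omega$, row $i$ acts like a chirp with gain $\alpha_i$ and group delay $N\tau_i$. It then reads the envelope of the signal only at time $\tau_i$. A tangent vector has envelope $h(t)(c_0+c_1t)$, so we need
$$\frac1M\sum_i\alpha_i^2|h(\tau_i)|^2\,|c_0+c_1\tau_i|^2=\int|c_0+c_1t|^2d\mu .$$
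Thus the delays must form a quadrature rule of degree two at every frequency. Since the weights have constant modulus, each row must also spread its energy uniformly over time as $\omega$ varies. The next section shows that a connected family of rules with this property can be realized approximately with signs.

## III. Binary weights with prescribed gains and delays

Let $B_1,\dots,B_M$ be closed subintervals of $[0,1]$ of positive length. A *state* is a point $(\alpha_i,\tau_i)_{i\le M}$ of $\prod_i([0,\infty)\times B_i)$.

**Theorem 1.** *Let $\mathcal S$ be a compact connected set of states, carrying a probability measure $\nu$ such that*
$$\int\alpha_i^2\,q(\tau_i)\,d\nu=\int_{B_i}q(t)\,dt \tag{2}$$
*for all $i$ and all continuous $q$. Let $\mathcal Q$ be a finite set of smooth functions on $[0,1]$, and let $\epsilon>0$. For all sufficiently large $N$, there are signs $s_{in}$ ($0\le n<N$, $n/N\in B_i$) with the following property. For every $\omega$, there are a state in $\mathcal S$ and complex numbers $u_i$ of modulus one such that*
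$$\Big|\frac1{\sqrt N}\sum_ns_{in}\,q(n/N)e^{j\omega n}-u_i\alpha_iq(\tau_i)\Big|\le\epsilon\quad\text{for all } i\le M,\ q\in\mathcal Q. \tag{3}$$

The case $M=1$, $\mathcal S=\{1\}\times[0,1]$, $\mathcal Q=\{1\}$ is the main theorem of [8].

### A. Tools

We write $e(x)=e^{j2\pi x}$. The first two lemmas are quoted results.

**Lemma 1** ([8, Section 4]). *There is an absolute constant $C$ with the following property. For $0<\delta<1/100$, there are $d\ge2$, $v\in\mathbb R^d$ and a real trigonometric polynomial $F(y)=\sum_{a\in\mathcal A}c_ae(a\cdot y)$, where $\mathcal A\subset\mathbb Z^d\setminus\{0\}$ consists of at least two mutually nonparallel pairs $\{a,-a\}$, such that $\ell_a=|a\cdot v|>0$ and*
$$\|F\|_\infty\le1+\delta,\qquad 1-C\delta\le\sum_{a}\ell_a<1,\qquad 1\le\frac{|c_a|}{\sqrt{\ell_a}}\le1+C\delta .$$

**Lemma 2** ([9, Lemma 3.1], restated in [8, Section 5]). *For such $\mathcal A$ and $\ell_a$, there are $H\ge1$ and $\theta_1,\dots,\theta_H\in\mathbb R^d$ such that the closed arcs of $\mathbb R/\mathbb Z$ with centers $a\cdot\theta_k$ and lengths $\ell_a/H$, for $a\in\mathcal A$ and $k\le H$, are pairwise disjoint.*

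We may take $H$ arbitrarily large. Indeed, the arcs remain disjoint when stretched by some factor $\lambda>1$. We can then replace each $\theta_k$ by $K$ points centered at $\theta_k$ and spaced by $\lambda v/(HK)$.

We also use van der Corput's tests [11, Chapter VIII]. They bound $|\int\alpha\,e(f)|$ over an interval by $C(\sup|\alpha|+\int|\alpha'|)$ times $(\min|f''|)^{-1/2}$, or times $(\min|f'|)^{-1}$ if $f'$ is monotone.

**Lemma 3.** *Let $\psi$ be real and smooth on a compact interval $I$, with $\psi''\ne0$. Let $b$ be the larger endpoint value of $|\psi''|^{-1/2}$. As $N\to\infty$, uniformly in $t\in\mathbb R$,*
$$\sqrt N\int_Ie\big(N(\psi(\xi)-t\xi)\big)d\xi=\frac{e\big(N(\psi(\xi_t)-t\xi_t)+\frac18\operatorname{sgn}\psi''\big)}{|\psi''(\xi_t)|^{1/2}}+O(b)+o(1).$$
*Here $\psi'(\xi_t)=t$, the main term is zero if no such $\xi_t\in I$ exists, and the constant in $O(b)$ is absolute.*

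*Proof:* Take a smooth cutoff $\chi$ which vanishes near the endpoints and rises monotonically to 1 within two end intervals on which $|\psi''|^{-1/2}\le2b$. The integral with amplitude $1-\chi$ contributes $O(b)$ by the second derivative test. By uniform stationary phase (see [8, Section 2]), the integral with amplitude $\chi$ contributes $\chi(\xi_t)$ times the main term, plus $o(1)$. Dropping the factor $\chi(\xi_t)$ costs at most $2b$. ∎

The last lemma is the rounding argument of [8, Section 3], applied to several envelopes at once.

**Lemma 4.** *Let $Y_n\in[-1,1]$ be indexed by a subset of $\{0,\dots,N-1\}$, with $\sum(1-|Y_n|)\le\kappa N$. There are signs $s_n$ such that, for all $\omega$ and all $q\in\mathcal Q$,*
$$\Big|\sum_n(s_n-Y_n)q(n/N)e^{j\omega n}\Big|\le C_{\mathcal Q}\big(1+\kappa^{1/4}\sqrt N\big).$$

*Proof:* By Bernstein's inequality, it suffices to control real and imaginary parts at $8N$ equally spaced frequencies. This gives $r=16|\mathcal Q|N$ linear forms with bounded coefficients. On any $k\le r$ variables, Spencer's theorem [12], [9, Lemma 6.2] provides signs for which all these forms are $O(\sqrt{k\log(2r/k)})=O((kr)^{1/4})$.

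Write $Y_n=\pm(1-2p_n)$ with $p_n=(1-|Y_n|)/2$. Round each $p_n$ down to a multiple of $2^{-L}$, where $2^L\ge N$, at a cost $O(1)$. For $l=L,\dots,1$, add $\pm2^{-l}$ to those $p_n$ which are odd multiples of $2^{-l}$. Use Spencer's signs, reversed if necessary so that $\sum p_n$ does not increase. At most $2^l\kappa N$ variables move, so the step costs $O(2^{-3l/4}\kappa^{1/4}\sqrt N)$. At the end every $p_n$ is 0 or 1, and the costs sum to the stated bound. ∎

### B. Proof of Theorem 1

We choose parameters in the order $\epsilon_1,\rho,\delta,H,\eta$, and then let $N\to\infty$. Constants $C$ depend only on $\mathcal S$, the $B_i$ and $\mathcal Q$.

For $0<\epsilon_1<1$, let $\mathcal O$ be the set of states at distance less than $\epsilon_1$ from $\mathcal S$ with all $\alpha_i>0$ and $\tau_i\in\operatorname{int}B_i$. It is a union of open convex sets, one for each point of $\mathcal S$, and the sets for nearby points meet. Hence $\mathcal O$ is open and connected. Any two of its points can be joined by a polygonal path in $\mathcal O$. By inserting generic vertices, we can make every $\tau_i$ nonconstant on every segment of the path.

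Fix a segment in $\mathcal O$ of the form $\alpha_i=\alpha_i^*$, $\tau_i=\tau_i^*+z$, $0\le z\le\rho$, and call it the *reserve segment*. Take $\delta$ much smaller than $\rho$ and $\epsilon_1$, put $\delta_1=\sqrt{\delta/\rho}$, and apply Lemma 1.

*Step 1: time slots.* Draw states $(\alpha_{ik},\tau_{ik})_i$, $k=1,2,\dots$, independently from $\nu$. By (2) and the strong law of large numbers, the measure with mass $\alpha_{ik}^2/H$ at each $\tau_{ik}$, $k\le H$, converges weakly to Lebesgue measure on $B_i$, almost surely. Fix such a draw. The distribution functions converge uniformly, because their limit is continuous.

For each $i$, lay intervals of lengths $\alpha_{ik}^2/H$ end to end from the left end of $B_i$, in order of increasing $\tau_{ik}$. The $k$th interval is then within $o(1)$ of $\tau_{ik}$, uniformly in $k$, as $H\to\infty$. Change the $\alpha_{ik}$ by $o(1)$ so that they are positive and the total length is just below $|B_i|$. Use the slack to separate the intervals from one another and from the ends of $B_i$.

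For a large $H$ allowed by Lemma 2, this gives, for each $i$, disjoint slots
$$T_{ik}=[b_{ik},\,b_{ik}+\alpha_{ik}^2/H]\subset\operatorname{int}B_i,\qquad \sum_k|T_{ik}|\ge|B_i|-\delta .$$
Every state $(\alpha_{ik},t_i)_i$ with $t_i\in T_{ik}$ is within $\epsilon_1/2$ of $\mathcal S$.

*Step 2: a state for each frequency.* We define a continuous path $(\alpha_i(\xi),\tau_i(\xi))_i$ in $\mathcal O$ for $0\le\xi\le1/2$. The arcs of Lemma 2 indexed by $(k,a)$ and $(k,-a)$ are disjoint reflections of each other. Exactly one of them therefore lies in $(0,1/2)$, and we call it a *main arc*.

Let $U:[-\frac12,\frac12]\to[0,1]$ be a smooth increasing bijection with $U'\ge1-\delta$ everywhere and $U'\ge\eta^{-2}$ at both ends. On the main arc $\xi\equiv a\cdot(\theta_k+rv/H)$, $|r|\le\frac12$, set
$$\alpha_i=\frac{|c_a|}{\sqrt{\ell_a}}\,\alpha_{ik},\qquad \tau_i=b_{ik}+\frac{\alpha_{ik}^2}{H}\,U(r).$$
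These states lie in $\mathcal O$ because $\delta$ is small. Since $d\tau_i/d\xi=\alpha_{ik}^2U'(r)/(a\cdot v)$, every row satisfies
$$\alpha_i\,|d\tau_i/d\xi|^{-1/2}=|c_a|\,U'(r)^{-1/2}. \tag{4}$$

The gaps left by the main arcs in $[0,1/2]$ have total length $\gamma\le C\delta$. Give each gap $\Gamma$ a closed piece of the reserve segment of $z$-length $\rho|\Gamma|/(2\gamma)$, with different pieces disjoint. Join the two ends of this piece to the end states of the adjacent main arcs, where these exist, by polygonal paths as above. These paths are fixed before $\eta$ is chosen.

Traverse each segment of these paths linearly over a frequency interval of length $\eta^2$. Use the remainder of the gap to traverse the reserve piece linearly. On that piece, $|d\tau_i/d\xi|\ge\rho/(2\gamma)$.

*Step 3: the responses.* Put
$$\psi_i(\xi)=\int_0^\xi\tau_i,\qquad R_i(\xi)=\alpha_i(\xi)\,e\big(N\psi_i(\xi)+\beta_i(\xi)\big).$$
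Here $\beta_i$ is continuous, takes values in $[0,1)$, is constant on each main arc and is affine on each gap. On the main arc $(k,a)$, with center $\xi_0$, its value is determined by
$$|c_a|\,e\big(N\psi_i(\xi_0)+\beta_i+\tfrac18\operatorname{sgn}(a\cdot v)\big)=c_a. \tag{5}$$
At $0$ and $1/2$ we choose it so that $N\psi_i+\beta_i$ is an integer. The slopes of $\beta_i$ are bounded independently of $N$.

Extend $R_i$ with period one by $R_i(-\xi)=\overline{R_i(\xi)}$, and extend $\alpha_i,\tau_i$ as even periodic functions. Then $R_i$ is Lipschitz, so it has an absolutely convergent Fourier series
$$R_i(\xi)=\frac1{\sqrt N}\sum_{n\in\mathbb Z}X_{in}e(n\xi),\qquad X_{in}=2\operatorname{Re}\sqrt N\int_0^{1/2}R_i(\xi)e(-n\xi)\,d\xi .$$

*Step 4: bounding the coefficients.* Let $t=n/N$. The estimates below are uniform in $n$.

The main arc $(k,a)$ has a stationary point only if $t\in T_{ik}$, which holds for at most one $k$. The parameter $r$ of this point is the same for every $a$. By Lemma 3, (4) and (5), the main term for this arc is $U'(r)^{-1/2}c_ae(a\cdot\Theta)$, where
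$$\Theta=-n\theta_k+\frac{Nv}{H}\int_0^r\Big(b_{ik}+\frac{\alpha_{ik}^2}{H}U(r')-t\Big)dr'$$
does not depend on $a$. Summing and taking twice the real part gives $U'(r)^{-1/2}F(\Theta)$, whose magnitude is at most $1+C\delta$.

The endpoint error for each main arc is $O(|c_a|\eta)$. By the second derivative test, a path segment on which $\tau_i$ changes by $\Delta\neq0$ contributes at most $C\eta|\Delta|^{-1/2}$. There are finitely many such terms, and we choose $\eta$ so that they total at most $\delta$.

On the reserve pieces, $\tau_i$ ranges over disjoint closed intervals. All but at most one of these are at least a fixed distance from $t$, and contribute $o(1)$ by the first derivative test. The remaining one contributes at most $C\sqrt{\gamma/\rho}\le C\delta_1$ by the second derivative test. Altogether, for large $N$,
$$|X_{in}|\le\Lambda:=1+C\delta_1\quad\text{for all } i,n .$$

*Step 5: envelopes and rounding.* The functions $\alpha_i,\tau_i,\beta_i$ have Lipschitz constants bounded independently of $N$. Hence, uniformly in $\xi$ and $s$,
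$$R_i(\xi+s/N)=e(s\tau_i(\xi))R_i(\xi)+O\big((|s|+s^2)/N\big).$$
Writing a smooth compactly supported $q$ as $q(t)=\int\hat q(s)e(st)ds$, we obtain
$$\frac1{\sqrt N}\sum_nX_{in}q(n/N)e(n\xi)=\int\hat q(s)R_i(\xi+s/N)\,ds=q(\tau_i(\xi))R_i(\xi)+o(1), \tag{6}$$
uniformly in $\xi$.

Let $0\le\chi_i\le1$ be smooth, supported in $\operatorname{int}B_i$, and equal to 1 on the range of $\tau_i$. Put $Y_{in}=\chi_i(n/N)X_{in}/\Lambda\in[-1,1]$. By (6) for $\chi_i$ and Parseval's identity,
$$\frac1N\sum_nY_{in}^2=\Lambda^{-2}\int_0^1\alpha_i^2\,d\xi+o(1)\ge\Lambda^{-2}\sum_k|T_{ik}|\sum_a\ell_a-o(1)\ge|B_i|-C\delta_1 .$$
Since $1-|Y|\le1-Y^2$, Lemma 4 applies to the indices with $n/N\in B_i$, with $\kappa=C\delta_1$.

Combine Lemma 4 with (6) for the functions $q\chi_i$, $q\in\mathcal Q$. Take $\omega=2\pi\xi$ and $u_i=R_i(\xi)/\alpha_i(\xi)$, and replace the state at $\xi$ by a nearest state of $\mathcal S$. This gives (3) with error $C(\epsilon_1+\delta_1^{1/4})+o(1)$, which is below $\epsilon$ for suitable $\epsilon_1$ and $\delta$. ∎

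## IV. Number of measurements for a single sinusoid

### A. Three measurements preserve the FIM

**Theorem 2.** *For every $\epsilon>0$ and all $N\ge N_0(h,\epsilon)$, there is a binary $3\times N$ tangent $\epsilon$-isometry. It can be chosen so that, for all but finitely many $\omega\in[0,2\pi)$ and all $g\ne0$, the noiseless measurement $g\boldsymbol A\mathbf x(\omega)$ determines $(g,\omega)$.*

*Proof:* Take $B_i=[0,1]$ and write $w_i=\alpha_i^2|h(\tau_i)|^2/3$. Let $\mathcal S$ consist of the states for which masses $w_i$ at nodes $\tau_i$ form a probability measure with mean $m$ and variance $V$. This set is compact because $h$ does not vanish.

*The measure $\nu$.* The probability measures on $[0,1]$ with mean $m$ and variance $V$ form a compact convex set. Its extreme points are supported on at most three points, since four disjoint sets of positive mass can be reweighted in two opposite ways without changing the moments of orders $0,1,2$. The mixtures of the measures represented in $\mathcal S$ form a compact convex set containing these extreme points. By the Krein–Milman theorem, $\mu$ is such a mixture.

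Symmetrize the mixing measure over the three labels and call it $\nu$. Then $\int w_iq(\tau_i)d\nu=\frac13\int q\,d\mu$, and replacing $q$ by $q/|h|^2$ gives (2).

*Connectedness.* Let $x_i=\tau_i-m$. We first join any state to one with a zero weight. If two nodes coincide, we shift the weight of one to the other. Otherwise, say $x_1<x_2<x_3$, and the weights are
$$w_i=\frac{V+x_kx_l}{(x_i-x_k)(x_i-x_l)},\qquad\{i,k,l\}=\{1,2,3\}.$$
If all are positive, then $x_1<0<x_3$ and $x_1<-V/x_3<x_2$. Lowering $x_2$ to $-V/x_3$ keeps $w_2$ and $w_3$ positive and takes $w_1$ to zero.

The two-point measures form a single path, with centered nodes $\{-V/y,\,y\}$ for $V/m\le y\le1-m$. A node of weight zero can move freely, and can take over the weight of either other node. This realizes every relabeling, so $\mathcal S$ is connected.

*The isometry.* Apply Theorem 1 with $\mathcal Q=\{h,\,th\}$ and tolerance $\epsilon'$, and set $\boldsymbol A=(s_{in})/\sqrt3$. A tangent vector has entries $v_n=h_n(c_0+c_1n/N)e^{j\omega n}$, and we may assume $|c_0|^2+|c_1|^2=1$. By (3),
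$$\|\boldsymbol A\mathbf v\|^2=\sum_iw_i|c_0+c_1\tau_i|^2+O(\epsilon')=\int|c_0+c_1t|^2d\mu+O(\epsilon').$$
The integral equals $\|\mathbf v\|^2+o(1)$ and is bounded below by a positive constant depending only on $h$. This proves the isometry.

*Identifiability.* Changing $O(\log N)$ signs changes the distortion by $O(N^{-1/2}\log N)$, so we are free to do so. Let $P_i(z)=\sum_ns_{in}h_nz^n$ and $\mathbf P=(P_1,P_2,P_3)$. Flip a sign if necessary so that $P_1$ and $P_2$ are not proportional. Call $z'\ne z$ an *alias* of $z\in\mathbb C$ if $\mathbf P(z')$ is a nonzero multiple of $\mathbf P(z)$.

Let $z_0$ be transcendental over $\mathbb K=\mathbb Q(h_0,\dots,h_{N-1})$. The first two rows leave fewer than $N$ candidates $z'$ for an alias of $z_0$, all with $P_2(z')\ne0$. A candidate is an alias only if $P_3$ is annihilated by the $\mathbb K$-linear map
$$D\mapsto D(z')/P_2(z')-D(z_0)/P_2(z_0).$$
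Let $W$ be the kernel of this map on polynomials over $\mathbb K$ of degree less than $L$. If $D$ and $zD$ are both in $W$, then $(z'-z_0)D(z_0)=0$, so $D=0$. Thus $W\cap zW=\{0\}$ and $\dim W\le(L+1)/2$.

A point in a coset of $W$ is determined by a fixed set of $\dim W$ coordinates. Each candidate therefore rules out at most $2^{(L+1)/2}$ choices of the first $L$ signs of row three. For $L>2\log_2N+1$, some choice leaves $z_0$ without an alias.

The set of points having an alias is constructible over $\mathbb K$. Such a subset of $\mathbb C$ is either finite or contains every point transcendental over $\mathbb K$, so it is finite. Finally, $\boldsymbol A\mathbf x(\omega)\neq0$ once the distortion is below one, so $\omega$ and the measurement determine $g$. ∎

### B. Two measurements do not

**Theorem 3.** *There are $\epsilon_0>0$ and $N_0$, depending only on $h$, such that for $N\ge N_0$ no complex $2\times N$ matrix with unit norm columns is a tangent $\epsilon_0$-isometry.*

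*Proof:* Suppose that there are such matrices, with columns $\mathbf a_n$, along a sequence with $N\to\infty$ and $\epsilon\to0$. Put
$$\mathbf f_N(s)=e^{-jms}\boldsymbol A\mathbf x(s/N)=\sum_n\mathbf a_nh_ne^{j(n/N-m)s}.$$
By the isometry and polarization, uniformly for real $s$,
$$\|\mathbf f_N\|^2\to1,\qquad\mathbf f_N^H\mathbf f_N'\to0,\qquad\|\mathbf f_N'\|^2\to V. \tag{7}$$
The exponents $n/N-m$ lie in $[-1,1]$, so the Phragmén–Lindelöf principle gives $\|\mathbf f_N(z)\|\le2e^{|\operatorname{Im}z|}$ on $\mathbb C$ for large $N$.

Choose a Schwartz function $\phi$ whose transform $\Phi(t)=\int\phi(r)e^{jtr}dr$ is supported in $(-V,V)$, with $\Phi(0)\ne0$. Since the columns have unit norm, the mean of $\|\int\phi(r)\mathbf f_N(s+r)dr\|^2$ over $s\in[0,2\pi N]$ is
$$\sum_n|h_n|^2|\Phi(n/N-m)|^2\to\int|\Phi(t-m)|^2d\mu>0 .$$
Translate $\mathbf f_N$ to a point where this mean is attained. By Montel's theorem and dominated convergence, a subsequence converges to an entire function $\mathbf f$ with $\int\phi\,\mathbf f\neq0$. The limit obeys the same growth bound and satisfies (7) with equalities.

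The Wronskian $D=\det[\mathbf f\ \ \mathbf f']$ has exponential type, and $|D|^2=V$ on the real line. Hence $D(z)\overline{D(\bar z)}=V$ everywhere, and $D$ has no zeros. By Hadamard's factorization, $D'/D=j\kappa$ for a real constant $\kappa$.

Expand $\mathbf f''$ in the orthogonal basis $\mathbf f,\mathbf f'$. The first coefficient is $\mathbf f^H\mathbf f''=-\|\mathbf f'\|^2$, and the second is $D'/D$. Thus
$$\mathbf f''=-V\mathbf f+j\kappa\,\mathbf f' .$$
It follows that $\mathbf f=\mathbf b_1e^{jt_1s}+\mathbf b_2e^{jt_2s}$ with $t_1,t_2$ real and $t_1t_2=-V$. Both terms are present because $D\ne0$. The growth bound gives $|t_1|,|t_2|\le1$, and hence $|t_1|,|t_2|\ge V$. But then $\int\phi\,\mathbf f=\mathbf b_1\Phi(t_1)+\mathbf b_2\Phi(t_2)=0$, a contradiction. ∎

In words, a two-row isometry must almost ignore the middle of the aperture, and constant modulus weights cannot.

### C. Two measurements preserve the CRLB for frequency

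**Theorem 4.** *For every $\epsilon>0$ and all $N\ge N_0(h,\epsilon)$, there is a binary $2\times N$ matrix such that*
$$\left|\frac{\mathrm{CRLB}^A(\omega)}{(N/2)\,\mathrm{CRLB}^{all}}-1\right|\le\epsilon\quad\text{for all }\omega .$$
*Every $M\times N$ matrix with unit norm columns has $\sup_\omega\mathrm{CRLB}^A(\omega)\ge(N/M)\,\mathrm{CRLB}^{all}$, and the supremum is infinite for $M=1$.*

*Proof:* With all samples, the minimizer $c$ in (1) and the minimum $J_{\mathbb I}$ do not depend on $\omega$. Use this $c$ for $\boldsymbol A$ and average over $\omega$, as in [5]. Parseval's identity gives $\inf_\omega J_A\le J_{\mathbb I}$. For $M=1$, we have $J_A=0$ wherever $\boldsymbol A\mathbf x\ne0$. This proves the second sentence.

For the construction, remove from $[0,1]$ an open interval around $m$, of length at most $\eta$, over which $t-m$ has $\mu$-integral zero. Let $B_1$ and $B_2$ be the remaining left and right intervals, and put
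$$\kappa=\int_{B_1}(m-t)\,d\mu=\int_{B_2}(t-m)\,d\mu,\qquad V'=\int_{B_1\cup B_2}(t-m)^2d\mu .$$
We use the classical decomposition of a centered law into two-point laws, familiar from Skorokhod embedding. For $\tau_i\in B_i$, write $x=m-\tau_1$ and $y=\tau_2-m$. Define $\alpha_i$ through $w_i=\alpha_i^2|h(\tau_i)|^2$, where
$$w_1=\frac{V'}{x(x+y)},\qquad w_2=\frac{V'}{y(x+y)} .$$
These states form a continuous image of $B_1\times B_2$, which is compact and connected. Direct integration shows that
$$d\nu=\frac{xy(x+y)}{\kappa V'}\,d\mu(\tau_1)\,d\mu(\tau_2)$$
has mass one and satisfies (2).

Theorem 1, with $\mathcal Q=\{h,(t-m)h\}$ and tolerance $\eta$, gives sign vectors $\mathbf s_1,\mathbf s_2$ on $B_1,B_2$. Lemma 4 with $Y=0$ gives a sign vector $\mathbf s_0$ on the removed interval whose normalized responses are $O(\eta^{1/4})$. Take the rows of $\boldsymbol A$ to be $(\mathbf s_1,\mathbf s_0,\pm\mathbf s_2)/\sqrt2$. A unitary change of outputs turns them into $(\mathbf s_1,\mathbf s_0,0)$ and $(0,0,\mathbf s_2)$.

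Up to a phase on each output and errors $O(\eta^{1/4})$, the images of $\mathbf x$ and $\mathbf x'/(jN)-m\mathbf x$ are
$$(\sqrt{w_1},\ \sqrt{w_2})\qquad\text{and}\qquad(-x\sqrt{w_1},\ y\sqrt{w_2}).$$
These vectors are orthogonal, with squared norms $V'/(xy)\ge V'$ and $V'$. Hence $J_A/N^2=V'+O(\eta^{1/4})$, with a constant depending only on $h$. The claim follows because $V'\to V$ as $\eta\to0$ and $J_{\mathbb I}/N^2\to V$ as $N\to\infty$. ∎

### D. Planar arrays

The simulations in [1] use a square array. Its tangent planes are spanned by $\mathbf x$, $\partial\mathbf x/\partial\omega_x$ and $\partial\mathbf x/\partial\omega_y$.

**Corollary 1.** *For every $\epsilon>0$ and every sufficiently large square array with the rectangular window, some binary matrix with seven rows is an $\epsilon$-isometry on all tangent planes.*

*Proof:* We use an equal-weight rule of the type in [10]. Take seven unit vectors $\mathbf p_i\in\mathbb R^3$: the north pole and two horizontal equilateral triangles at heights $(-1\pm\sqrt7)/6$. They satisfy $\sum\mathbf p_i=0$ and $\sum\mathbf p_i\mathbf p_i^T=\frac73\mathbb I$. Hence
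$$\Pi_1=\tfrac37(\mathbf p_i^T\mathbf p_k)_{i,k},\qquad\Pi_2=\mathbb I-\tfrac17\mathbf 1\mathbf 1^T-\Pi_1$$
are mutually orthogonal rank three projections. Both annihilate $\mathbf 1$ and have diagonal entries $3/7$.

Let $\mathbf z$ be uniform on the sphere $\|\mathbf z\|^2=7/12$ in the range of either projection. By Archimedes' theorem, each coordinate $z_i$ is uniform on $[-\frac12,\frac12]$. The states $\alpha_i=1$, $\tau_i=\frac12+z_i$ therefore satisfy the hypotheses of Theorem 1. Apply it to each sphere with $\mathcal Q=\{1,t\}$, and let row $i$ be the Kronecker product of the two $i$th sequences, divided by $\sqrt7$.

A tangent vector has envelope $c_0+c_1(t-\frac12)+c_2(t'-\frac12)$. With $\mathbf z$ and $\mathbf z'$ on the two spheres, its image has squared norm arbitrarily close to
$$\tfrac17\|c_0\mathbf 1+c_1\mathbf z+c_2\mathbf z'\|^2=|c_0|^2+\tfrac1{12}\big(|c_1|^2+|c_2|^2\big),$$
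uniformly over frequencies and unit vectors $(c_0,c_1,c_2)$. This is also the limit of its own squared norm. ∎

## V. An explicit design

The preceding results are asymptotic. With a few more rows, an elementary design works at practical lengths.

Let $8\le M\le N$ be powers of two, and put $L=M/2$ and $B=N/L$. Take an $L\times L$ Hadamard matrix and a binary Golay pair of length $B$ [6], that is, two sign sequences whose power spectra sum to $2B$. Split the aperture into blocks $l=0,\dots,L-1$. Assign the Golay pair to block $l$ if $l\equiv0,3\pmod4$, and its time reversal otherwise. This is Prouhet's pattern, which is used across Golay pulses for Doppler resilience in [13].

Each row of the Hadamard matrix gives two rows of $\boldsymbol A$, one for each member of the pair. On block $l$, such a row is the assigned sequence multiplied by the $l$th Hadamard entry and by $1/\sqrt M$.

**Theorem 5.** *For the rectangular window, this matrix satisfies, at every frequency,*
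$$\Big(1-\frac4{M^2}\Big)\frac MN\,I^{all}\preceq I^A\preceq\Big(1+\frac8{M^2}\Big)\frac MN\,I^{all}.$$

*Proof:* Write $n-\frac{N-1}2=d_l+k$, where $d_l$ is the center of block $l$ and $|k|\le\frac{B-1}2$. Let $\mathbf p_k\in\{\pm1\}^2$ be the entries of the Golay pair, and put
$$\mathbf P=(2B)^{-1/2}\sum_k\mathbf p_ke^{j\omega k},\qquad\mathbf Q=-j\,d\mathbf P/d\omega .$$
Since $\|\mathbf P\|=1$ for all $\omega$, the product $\mathbf P^H\mathbf Q$ is real. Bernstein's inequality gives $\|\mathbf Q\|\le(B-1)/2$. Time reversal replaces $(\mathbf P,\mathbf Q)$ by $(\overline{\mathbf P},-\overline{\mathbf Q})$, which preserves both norms and negates $\mathbf P^H\mathbf Q$. Let $(\mathbf P_l,\mathbf Q_l)$ be the version used on block $l$.

For $v_n=N^{-1/2}(c_0+c_1(d_l+k))e^{j\omega n}$, Hadamard orthogonality gives
$$\|\boldsymbol A\mathbf v\|^2=\frac1L\sum_l\|(c_0+c_1d_l)\mathbf P_l+c_1\mathbf Q_l\|^2 .$$
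The cross terms are an affine function of $l$ multiplied by the signs $+,-,-,+$, so they cancel. Therefore
$$\|\boldsymbol A\mathbf v\|^2=|c_0|^2+|c_1|^2\Big(\frac{N^2-B^2}{12}+\|\mathbf Q\|^2\Big),\qquad\|\mathbf v\|^2=|c_0|^2+|c_1|^2\,\frac{N^2-1}{12}.$$
The ratio lies between $1-L^{-2}$ and $1+2L^{-2}$. ∎

For example, with $M=8$, the CRLB at every frequency is at most $16/15$ (0.28 dB) times the benchmark $(N/M)\,\mathrm{CRLB}^{all}$. This holds for $N=1024$ and for every other power of two $N\ge8$.

## VI. Conclusions

The two isometries of [1] have very different costs once the weights are designed. Preserving distances between well-separated frequencies takes on the order of $\log N$ measurements. For a smooth, nowhere vanishing window and $N\to\infty$, preserving the FIM with vanishing distortion takes exactly three constant modulus measurements, and preserving the frequency CRLB takes exactly two. In both cases one-bit phase shifters are enough. These guarantees concern local accuracy, and do not bound the SNR at which gross errors set in.

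Two questions remain open. Our proofs give no rate at which the three-row distortion decays with $N$, so explicit three-row designs of moderate length would be of interest. For planar arrays, we do not know whether the seven measurements of Corollary 1 can be reduced.
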